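\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Clark-Ocone and Chatterjee bounds in normal approximation are incomparable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two Wasserstein bounds for functions of $n$ independent random variables: Chatterjee's bound, with its kernel conditioned on the whole sample, and the Clark-Ocone bound of Nguyen Tien Dung, which depends on an ordering of the variables. We construct Rademacher functionals for which the first is $O(n^{-1/2})$ while the second stays away from zero for every ordering. The reverse separation also occurs, for a suitable ordering. Under moment conditions on the first and second order differences, and when the generalized Lyapunov ratio tends to zero, we prove that the Clark-Ocone bound in a uniformly random ordering tends to zero if and only if every Hoeffding component is asymptotically normal. Among symmetric statistics satisfying these conditions, Chatterjee's bound therefore succeeds in strictly more cases. For degenerate functionals of a fixed order with finite fourth moment, the two bounds are equivalent, uniformly in the ordering, up to the square root of the Lyapunov ratio of order four.
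\end{abstract}
\noindent\emph{Keywords:} Stein's method, Difference operators, Clark-Ocone formula, Hoeffding decomposition, Fourth moment theorem.\\
{\em 2020 Mathematics Subject Classification:} 60F05, 60H07.

\section{Introduction}
Stein's method turns a covariance formula into a bound for normal approximation, and a product space carries more than one such formula. Chatterjee \cite{Cha} used a formula based on resampling subsets of the variables; see \cite{LRP} for the Kolmogorov distance. A second formula, of Clark-Ocone type, reveals the variables one at a time. It was applied to Rademacher functionals by Privault \& Torrisi \cite{PT}. For general independent variables it is due to Decreusefond \& Halconruy \cite{DH}, and it underlies the bounds of Dung \cite{Dung} and some of those of D\"obler \cite{Dob}.

Let us recall the two resulting bounds. Suppose that $X=(X_1,\dots,X_n)$ has independent coordinates and that $X'$ is an independent copy. The vector $X^A$ is obtained by substituting $X_i'$ for $X_i$ when $i\in A$. We write $E_i$ for integration in $X_i$ and $E'$ for integration in $X'$. For $F=F(X)$, put
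$$\Delta_iF=F(X)-F(X^{\{i\}}),\qquad \D_iF=F-E_iF,\qquad (\mathfrak d_iF)^2=\tfrac12E'(\Delta_iF)^2.$$
The generalized Lyapunov ratios of \cite{Dung} are $\LL_r(F)=\sum_iE|\D_iF|^r$. Chatterjee's kernel is
\begin{equation}\label{gamma}
\Gamma=\frac12\sum_{i=1}^n\sum_{A\not\ni i}\frac{|A|!\,(n-1-|A|)!}{n!}\,E'\big[\Delta_iF\,\big(F(X^A)-F(X^{A\cup\{i\}})\big)\big],
\end{equation}
which is $E[T|X]$ in the notation of \cite{Cha,Dung}. An ordering is a permutation $\pi$, where $\pi(i)$ is the rank of $X_i$. With $\mathcal F_i^\pi=\sigma(X_k:\pi(k)\le\pi(i))$, the Clark-Ocone kernel is
$$Z_\pi=\sum_{i=1}^n\D_iF\;E[\D_iF|\mathcal F_i^\pi].$$
When $F$ has mean zero and variance one, set
$$\mathsf C(F)=\sqrt{\Var\Gamma}+\LL_3(F),\qquad \mathsf D_\pi(F)=\sqrt{\Var Z_\pi}+\LL_3(F).$$
By Theorem 2.2 of \cite{Cha} and Theorem 3.1 of \cite{Dung}, the Wasserstein distance to a standard normal variable $N$ satisfies
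\begin{equation}\label{two}
d_W(F,N)\le4\,\mathsf C(F),\qquad d_W(F,N)\le2\,\mathsf D_\pi(F).
\end{equation}
Either kernel may be conditioned on $F$ before its variance is taken, but that conditional expectation is rarely computable. We study the bounds in the form (\ref{two}). This is the form in which they are set side by side in \cite{Dung}, where their relative merits are left open.

Our aim is to find out which central limit theorems $\mathsf D_\pi$ can prove, and how this class compares with the one for $\mathsf C$. We call a sequence $(F_n)$ of functionals with mean zero and variance one \emph{regular} if
\begin{equation}\label{reg}
\sup_n\Big(\big\|\sum_i(\mathfrak d_iF_n)^2\big\|_3+\sum_{i,k}E(\D_k\D_iF_n)^2\Big)<\infty.
\end{equation}

The first result is that no choice of ordering makes the Clark-Ocone bound a substitute for Chatterjee's. Theorem \ref{sepA} gives a regular sequence of functions of $n$ Rademacher variables such that
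\begin{equation}\label{main}
\mathsf C(F_n)=O(n^{-1/2})\qquad\text{and}\qquad\liminf_{n\to\infty}\,\min_\pi E|1-Z_\pi|>0.
\end{equation}
The sharper Wasserstein and Kolmogorov bounds in Theorems 3.1 and 3.3 of \cite{Dung} contain $E|1-Z_\pi|$, so they fail on this sequence too. Theorem \ref{sepB} gives a regular sequence with $\mathsf D_\pi(F_n)=O(n^{-1/2})$ for one ordering and $\liminf E|1-\Gamma|>0$. The rate $n^{-1/2}$ cannot be improved in either example, because $\LL_3\ge n^{-1/2}\LL_2^{3/2}\ge n^{-1/2}$ by the H\"older and Efron-Stein inequalities.

The second result is a general lower bound. Let $F^{(p)}$ be the Hoeffding component of order $p$, let $\kappa(G)=EG^4-3(EG^2)^2$, and let $\Av$ denote the average over all orderings. Theorem \ref{lower} states that every centered $F\in L^4$ satisfies
$$\Av\Var Z_\pi+\LL_4(F)\ge c_p\,|\kappa(F^{(p)})|,\qquad p\ge1,$$
where $c_p>0$ depends only on $p$. So, in a random ordering, the Clark-Ocone bound cannot exploit cancellations between different Hoeffding components. For regular sequences with $\LL_3(F_n)\to0$ this is the only obstruction: $\Av\mathsf D_\pi(F_n)\to0$ exactly when all the components are asymptotically normal (Theorem \ref{crit}). Finally, if $F=F^{(q)}\in L^4$, then $\Var Z_\pi$, $\Var\Gamma$ and $|\kappa(F)|$ are comparable for every $\pi$, up to an additive term $\LL_4(F)$ and constants depending on $q$ (Theorem \ref{degen}).

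The closest earlier comparison known to us is Remark 1.9(d) of \cite{Dob}. D\"obler observes that, for the monochromatic edges of a two-colored star, his Clark-Ocone bound succeeds while his Malliavin-Stein and carr\'e du champ bounds do not. In that example $\LL_3\ge1$, so it does not separate the bounds (\ref{two}), but it points in the direction of Theorem \ref{sepB}. We know of no earlier example of the type (\ref{main}), and of no earlier lower bound of the above kind for general functionals. For a single component, the link between the fourth cumulant, contractions and Malliavin-Stein kernels is well known from de Jong \cite{dJ}, Nualart \& Peccati \cite{NuP}, Nourdin, Peccati \& Reinert \cite{NPR} and D\"obler \& Peccati \cite{DP}. The new part of Theorem \ref{degen} is the two-sided estimate of $\Var Z_\pi$, uniform in $\pi$.

Section 2 expands the kernels in Hoeffding components. Section 3 contains the general upper and lower bounds, and Section 4 contains the two examples.

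\section{Product formula based on difference operators}
Throughout, $F\in L^4$ is centered and $\sigma^2=EF^2$. A constant $C_q$ depends only on its subscript and may change from line to line. For sets of indices we write $E_R=\prod_{i\in R}E_i$ and $\D_J=\prod_{i\in J}\D_i$. Let $\HH_A$ be the space of square-integrable functions of $X_A$ which are annihilated by every $E_i$, $i\in A$, and let $\HH_s=\bigoplus_{|A|=s}\HH_A$. The Hoeffding decomposition is the orthogonal expansion $F=\sum_UF_U$ with $F_U\in\HH_U$. We put $F^{(p)}=\sum_{|U|=p}F_U$ and $\sigma_p=\|F^{(p)}\|_2$. In subscripts, juxtaposition means union.

Set $\pi_V=\max_{i\in V}\pi(i)$ and $\pi_\emptyset=0$. Then
\begin{equation}\label{delta}
\D_iF=\sum_{U\ni i}F_U,\qquad\delta_i^\pi F:=E[\D_iF|\mathcal F_i^\pi]=\sum_{V:\,\pi_V=\pi(i)}F_V.
\end{equation}
We also need the symmetrized kernel
$$Z_\pi^*=\frac12\sum_iE'[\Delta_iF\,\Delta_i\delta_i^\pi F]=\frac12\sum_i(I+E_i)(\D_iF\,\delta_i^\pi F).$$
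By (\ref{delta}), $EZ_\pi=EZ_\pi^*=\sigma^2$. For pairwise disjoint sets $A,B,J,R$, define
$$\Pi(A,B,J,R)=\D_JE_R[F_{AJR}F_{BJR}].$$
This variable belongs to $\HH_{ABJ}$. The first point below is the familiar reading of the weights in (\ref{gamma}) as Shapley weights.

\begin{prop}\label{prod} We have

(i) $\Gamma=\Av Z_\pi^*$. If $F=\sum_i\D_iG$, then $\Gamma=\frac12\sum_iE'[\Delta_iF\,\Delta_iG]$.

(ii) With sums over all pairwise disjoint $A,B,J,R$,
$$F^2=\sum\Pi(A,B,J,R),\qquad Z_\pi=\sum\ind_{\{\pi_{JR}>\pi_B\}}\Pi(A,B,J,R).$$
The expansion of $Z^*_\pi$ is that of $Z_\pi$, except that the terms with $\pi_J>\pi_R$ are halved.
\end{prop}
\begin{proof}
$(i)$ The weight of $(i,A)$ in (\ref{gamma}) is the probability that $A$ is the set of indices ranked after $i$ in a uniform ordering. For such an ordering, integrating $F(X^A)-F(X^{A\cup\{i\}})$ in $X'_A$ gives $\Delta_iE_AF=\Delta_i\delta_i^\pi F$. This proves the first identity. If $F=\sum_i\D_iG$, then $F_V=|V|G_V$, and so $\Av\delta_i^\pi F=\sum_{V\ni i}F_V/|V|=\D_iG$.

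\noindent$(ii)$ By (\ref{delta}), $Z_\pi$ is the sum of $F_UF_V$ over the pairs for which the last element $i$ of $V$ lies in $U$. Apply $I=\prod_{k\in U\cap V}(\D_k+E_k)$ to each product $F_UF_V$, and take $A=U\setminus V$, $B=V\setminus U$. The operator $\frac12(I+E_i)$ fixes a resulting term if $i\in R$ and halves it if $i\in J$.
\end{proof}

The terms with $J=\emptyset$ are best described by operators. We use the Hilbert-Schmidt norm and the Schatten norm $\|M\|_{\mathcal S_4}=\|MM^*\|_{HS}^{1/2}$.

\begin{defn}
For $s,r\ge0$, let $M_{s,r}:\HH_r\to\HH_s$ be the operator whose block from $\HH_R$ to $\HH_A$ is $M(A,R)\phi=E_R[F_{AR}\,\phi]$ if $A\cap R=\emptyset$, and zero otherwise. We put
$$\K_p=\sum_{s=1}^{p-1}\|M_{s,p-s}\|_{\mathcal S_4}^4.$$
\end{defn}
The number $\K_p$ depends only on $F^{(p)}$. For disjoint $A,R$ we have $\|M(A,R)\|_{HS}=\|F_{AR}\|_2$. The operators $M_{0,p}$ and $M_{p,0}$ have rank at most one and norm $\sigma_p$. If $A,B,R$ are pairwise disjoint, then $\Pi(A,B,\emptyset,R)$ is the integral kernel of $M(A,R)M(B,R)^*$. Thus, for fixed disjoint $A,B$, the $L^2$ norm of a linear combination of these variables is the Hilbert-Schmidt norm of the corresponding operator.

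The next lemma shows that overlapping indices cost at most $\LL_4(F)$.

\begin{lem}\label{rem} Let $m,s\ge1$.

(i) If $|c(A,B,J,R)|\le2^{-|R|}$, then
$$\sum_{\substack{A,B,J\ \mathrm{disjoint}\\ J\ne\emptyset,\ |A\cup B\cup J|\le m}}\Big\|\sum_Rc(A,B,J,R)\,\Pi(A,B,J,R)\Big\|_2^2\le C_m\LL_4(F).$$

(ii) With $R$ ranging over the sets disjoint from $A\cup B$,
$$\sum_{|A|=|B|=s,\ A\cap B\ne\emptyset}\Big(\sum_R2^{-|R|}\|F_{AR}\|_2\|F_{BR}\|_2\Big)^2\le C_s\LL_4(F).$$
\end{lem}
\begin{proof}
For disjoint $A,J$, put $q_{A,J}=\sum_R2^{-|R|}E_R[F_{AJR}^2]$, where $R$ is disjoint from $A\cup J$. This is a function of $X_A$ and $X_J$.

\noindent$(i)$ Since $\D_J$ is an orthogonal projection, the Cauchy-Schwarz inequality bounds each squared norm by $E[q_{A,J}q_{B,J}]$. The two factors are independent given $X_J$. So the left side is at most $\sum_{1\le|J|\le m}EQ_J^2$, where
$$Q_J=\sum_{|A|\le m}E[q_{A,J}|X_J]\le4^m\sum_{U\supseteq J}(|U|+1)^m2^{-|U|}E[F_U^2|X_J].$$
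Let $\mathcal P=\prod_i(\frac34I+\frac14E_i)$, which multiplies $F_U$ by $(3/4)^{|U|}$. The variables $F_U$, $U\supseteq J$, are orthogonal given $X_J$, and $9/16>1/2$. Hence $Q_J\le C_mE[(\D_J\mathcal PF)^2|X_J]$, and
$$\sum_{1\le|J|\le m}EQ_J^2\le C_m\sum_i\sum_{|J|\le m}E(\D_J\mathcal P\D_iF)^4.$$
Consider the map $G\mapsto(\D_J\mathcal PG)_{|J|\le m}$, with counting measure on the sets $J$. Its norm on $L^\infty$ is at most $2^m$. Its squared norm on $L^2$ is at most $\sup_k(k+1)^m(9/16)^k$. By the Riesz-Thorin theorem its norm on $L^4$ is at most $C_m$. It remains to take $G=\D_iF$.

\noindent$(ii)$ Put $a_A=Eq_{A,\emptyset}$. The left side is at most $\sum_i(\sum_{A\ni i,|A|=s}a_A)^2$, and
$$\sum_{A\ni i,\,|A|=s}a_A=\sum_{U\ni i}\binom{|U|-1}{s-1}2^{s-|U|}\|F_U\|_2^2\le2^sE(\D_iF)^2.$$
Jensen's inequality finishes the proof.
\end{proof}

\begin{lem}\label{L3}
Along a regular sequence, $\|F_n\|_6$ and the $L^3$ norms of $Z_\pi$, $Z_\pi^*$ and $\Gamma$ are bounded uniformly in $n$ and $\pi$. If $Y$ is one of these kernels, then $\Var Y\le C(E|1-Y|)^{1/2}$, where $C$ depends only on the supremum in (\ref{reg}).
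\end{lem}
\begin{proof}
Let $\Theta=\sum_i(\mathfrak d_iF)^2$ and $\Theta_\pi=\sum_iE[(\mathfrak d_iF)^2|\mathcal F_i^\pi]$. The dual form of Doob's inequality \cite{Bur} gives $\|\Theta_\pi\|_3\le C\|\Theta\|_3$. We have $(\mathfrak d_iF)^2=\frac12(I+E_i)(\D_iF)^2$, so the Jensen and Cauchy-Schwarz inequalities yield
$$\sum_i(\delta_i^\pi F)^2\le2\Theta_\pi,\qquad|Z_\pi|\le2\sqrt{\Theta\Theta_\pi},\qquad|Z_\pi^*|\le\sqrt{\Theta\Theta_\pi}.$$
The first claim follows from these bounds, Burkholder's square function inequality \cite{Bur} and Proposition \ref{prod}, $(i)$. For the second, use $E(1-Y)^2\le(E|1-Y|\;E|1-Y|^3)^{1/2}$.
\end{proof}

We shall use two further known results. The first is Macaev's theorem on triangular truncation \cite[Chapter III]{GK}. If $(P_a)$ and $(Q_b)$ are two finite families of mutually orthogonal projections, indexed by integers, then
\begin{equation}\label{mac}
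\Big\|\sum_{a<b}P_aMQ_b\Big\|_{\mathcal S_4}\le C\|M\|_{\mathcal S_4}
\end{equation}
with an absolute constant $C$. The second is Bourgain's theorem \cite{Bou,Kwa} that $\|G^{(p)}\|_r\le C_{p,r}\|G\|_r$ for $1<r<\infty$. Applied to $G=\D_iF$, it gives
\begin{equation}\label{bou}
\LL_4(F^{(p)})\le C_p\LL_4(F).
\end{equation}

\section{The range of the Clark-Ocone bound}
\subsection{Functionals of bounded order}
\begin{prop}\label{upper}
Suppose that $F=\sum_{p\le q}F^{(p)}$, and let $\K=\sum_{p\le q}\K_p$. For every $\pi$ and each $Y\in\{Z_\pi,Z_\pi^*,\Gamma\}$,
$$\Var Y\le C_q\big(\K+\sigma^2\sqrt{\K}+\LL_4(F)\big),\qquad\|Z_\pi-Z_\pi^*\|_2^2\le C_q\LL_4(F).$$
If $F=F^{(q)}$, the term $\sigma^2\sqrt\K$ can be omitted.
\end{prop}
\begin{proof}
In the expansions of Proposition \ref{prod}, the nonzero terms have $|R|\le q$ and $|A\cup B\cup J|\le2q$. Each Hoeffding component therefore involves at most $3^{2q}$ triples $(A,B,J)$, and we may estimate the triples separately. By Lemma \ref{rem}, $(i)$, those with $J\ne\emptyset$ contribute at most $C_q\LL_4(F)$. They are the only ones present in $Z_\pi-Z^*_\pi$.

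Now let $J=\emptyset$, and fix $|A|=s$, $|B|=s'$ and $|R|=r\ge1$. Let $\widetilde M_{s',r}$ be obtained from $M_{s',r}$ by keeping the blocks $(B,R)$ with $\pi_B<\pi_R$. This is a truncation of the form (\ref{mac}). The variable $\sum_{|R|=r}\ind_{\{\pi_R>\pi_B\}}\Pi(A,B,\emptyset,R)$ is the kernel of the $(A,B)$ block of $M_{s,r}\widetilde M_{s',r}^*$. Hence these variables contribute at most
$$C_q\|M_{s,r}\widetilde M_{s',r}^*\|_{HS}^2\le C_q\|M_{s,r}\|_{\mathcal S_4}^2\|M_{s',r}\|_{\mathcal S_4}^2.$$
The case $s=s'=0$ gives the mean and is discarded. The last product of norms is at most $\K$ if $s,s'\ge1$, and at most $\sigma^2\sqrt\K$ otherwise. When $F=F^{(q)}$, only $s=s'$ occurs. The bound for $\Gamma$ follows by averaging.
\end{proof}

\begin{thm}\label{degen}
Let $F=F^{(q)}\in L^4$ with $q\ge1$, and let $\pi$ be any ordering. If $a$ and $b$ are any two of the numbers
$$\Var Z_\pi,\qquad\Var\Gamma,\qquad|\kappa(F)|,\qquad\K_q,$$
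then $a\le C_q\,(b+\LL_4(F))$.
\end{thm}
\begin{proof}
We first expand the fourth moment in the manner of \cite{dJ,NuP}. Write $F^2=\sigma^2+H+G$, where $G=\sum_{U\cap V=\emptyset}F_UF_V$ is the component of order $2q$. Then $EF^4=\sigma^4+EH^2+EG^2$. The proof of Proposition \ref{upper}, without the truncation, gives
\begin{equation}\label{H}
EH^2\le C_q(\K_q+\LL_4(F)).
\end{equation}
A term $E[F_UF_VF_{U'}F_{V'}]$ of $EG^2$ vanishes unless $U\cup V=U'\cup V'$. In that case put $A=U\cap U'$, $R=U\cap V'$, $B=V\cap V'$ and $R'=V\cap U'$. For some $0\le s\le q$ we have $|A|=|B|=s$ and $|R|=|R'|=q-s$, and the term equals
$$\tr\big[M(A,R)M(B,R)^*M(B,R')M(A,R')^*\big].$$
Summed over all sets of these sizes, the traces give $\|M_{s,q-s}\|_{\mathcal S_4}^4$. The nonzero traces which do not occur in $EG^2$ have $A\cap B\ne\emptyset$ or $R\cap R'\ne\emptyset$. Each is bounded in absolute value by the product of the four Hilbert-Schmidt norms. By Lemma \ref{rem}, $(ii)$, their total is at most $C_q\LL_4(F)$. The values $s=0$ and $s=q$ each give $\sigma^4$, so
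\begin{equation}\label{k4}
|\kappa(F)-\K_q-EH^2|\le C_q\LL_4(F).
\end{equation}
Together with (\ref{H}), this compares $|\kappa(F)|$ and $\K_q$ in both directions.

Proposition \ref{upper} bounds the two variances from above. For the lower bounds, we use $x^3-y^3=\frac32(x^2+y^2)(x-y)-\frac12(x-y)^3$ and the exchangeability of $X_i$ and $X_i'$ to get
$$EF^4=\frac12\sum_iE[\Delta_i(F^3)\,\Delta_i\delta_i^\pi F]=3E[F^2Z_\pi^*]-\frac14\sum_iE[(\Delta_iF)^3\Delta_i\delta_i^\pi F].$$
By H\"older's inequality, the last term is at most $4\LL_4(F)$ in absolute value. Also, $Z_\pi^*$ has no component of order $2q$. Hence $\kappa(F)\le3\Cov(H,Y)+4\LL_4(F)$ for $Y=Z_\pi^*$ and, by averaging, for $Y=\Gamma$. Now (\ref{k4}) gives
$$\K_q\le3\|H\|_2\sqrt{\Var Y}-\|H\|_2^2+C_q\LL_4(F)\le\tfrac94\Var Y+C_q\LL_4(F).$$
The second estimate of Proposition \ref{upper} lets us replace $Z_\pi^*$ by $Z_\pi$.
\end{proof}

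\begin{rem}
The term $\LL_4(F)$ cannot be dropped. A normalized sum of Rademacher variables has $Z_\pi=\Gamma=1$ and $\kappa(F)=-2\LL_4(F)$.
\end{rem}

\subsection{A lower bound for arbitrary functionals}
In general, every component of $Z_\pi$ receives contributions from all orders of $F$, and these may cancel. We separate them by their dependence on the ordering.

\begin{thm}\label{lower}
Let $F\in L^4$ be centered. For every $p\ge1$ with $\sigma_p>0$,
$$\K_p+|\kappa(F^{(p)})|+\sigma_p^4\,d_W(\sigma_p^{-1}F^{(p)},N)^2\le C_p\big(\Av\Var Z_\pi+\LL_4(F)\big),$$
where $Z_\pi$ is the kernel of $F$ itself.
\end{thm}
\begin{proof}
Put $\epsilon=\Av\Var Z_\pi+\LL_4(F)$, and fix $s\ge1$.

\noindent{\it Part 1. Averaging.} Generate a uniform ordering by ranking independent uniform labels $t_1,\dots,t_n\in(0,1)$. Write $t_B=\max_{i\in B}t_i$ and $t_\emptyset=0$. For $|S|=2s$, let $z_S(t)$, $t\in(0,1)^S$, be the average of the component $(Z_\pi)_S$ over the labels outside $S$. By Jensen's inequality,
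\begin{equation}\label{jen}
\sum_{|S|=2s}\int\|z_S(t)\|_2^2\,dt\le\epsilon.
\end{equation}
If $B\ne\emptyset$, the indicator in Proposition \ref{prod}, $(ii)$ equals $1-\ind_{\{t_J<t_B\}}\ind_{\{t_R<t_B\}}$. If $B=\emptyset$, it does not depend on the labels. Therefore
\begin{equation}\label{zS}
z_S(t)=c_S-\sum_{\substack{A\sqcup B\sqcup J=S\\B\ne\emptyset}}\ind_{\{t_J<t_B\}}\sum_{R\cap S=\emptyset}t_B^{|R|}\,\Pi(A,B,J,R),
\end{equation}
where $c_S\in\HH_S$ does not depend on $t$.

\noindent{\it Part 2. Isolating one partition.} For $j=0,1,2$, let $\nu_j$ be the uniform density on $(j/6,(j+1)/6)$. Given $S=A_0\sqcup B_0$ with $|A_0|=|B_0|=s$, consider
$$\psi(t)=\prod_{a\in A_0}\nu_2(t_a)\prod_{b\in B_0}(\nu_0-\nu_1)(t_b).$$
Any bounded function which, on the support of $\psi$, does not depend on some $t_b$ with $b\in B_0$ has integral zero against $\psi$. This applies to constants, and to $t_B^r$ when $B\not\supseteq B_0$. It also applies to $t_B^r$ when $B$ meets $A_0$, because then $t_B=t_{B\cap A_0}$ on the support. So only $B=B_0$ survives among the terms of (\ref{zS}) with $J=\emptyset$.

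The function $\theta(x)=\int_0^x(\nu_0-\nu_1)$ is a tent of height one supported on $[0,1/3]$, and $\int\psi\,\ind_{\{t_{B_0}\le x\}}dt=\theta(x)^s$. Integrating by parts, we find for $r\ge1$
$$\lambda_r:=-\int\psi(t)\,t_{B_0}^r\,dt=\int_0^{1/3}rx^{r-1}\theta(x)^sdx\in(0,3^{-r}].$$
Consequently,
$$\int\psi z_S\,dt=\sum_{R\ne\emptyset}\lambda_{|R|}\Pi(A_0,B_0,\emptyset,R)+\sum_{\substack{A\sqcup B\sqcup J=S\\J\ne\emptyset}}\sum_Rc(A,B,J,R)\,\Pi(A,B,J,R).$$
Here $|c(A,B,J,R)|\le2^{s-|R|}$, since $\int|\psi|=2^s$ and $t_B\le1/2$ on the support. We also have $\int\psi^2=72^s$, and each $S$ has at most $4^s$ partitions $(A_0,B_0)$. From (\ref{jen}) and Lemma \ref{rem}, $(i)$ we obtain
\begin{equation}\label{off}
\sum_{|A|=|B|=s,\ A\cap B=\emptyset}\Big\|\sum_{R\ne\emptyset}\lambda_{|R|}\Pi(A,B,\emptyset,R)\Big\|_2^2\le C_s\epsilon.
\end{equation}

\noindent{\it Part 3. Positivity.} Consider the operator $K=\sum_{r\ge1}\lambda_rM_{s,r}M_{s,r}^*$ on $\HH_s$. Its blocks with $A\cap B=\emptyset$ are controlled by (\ref{off}), and the others by Lemma \ref{rem}, $(ii)$. Thus $\|K\|_{HS}^2\le C_s\epsilon$. All the summands of $K$ are positive semidefinite, so
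$$\lambda_r^2\,\|M_{s,r}\|_{\mathcal S_4}^4\le\|K\|_{HS}^2\le C_s\epsilon,\qquad r\ge1.$$
Taking $r=p-s$ and summing over $1\le s<p$ gives $\K_p\le C_p\epsilon$.

By Theorem \ref{degen} and (\ref{bou}), both $|\kappa(F^{(p)})|$ and the variance of any Clark-Ocone kernel of $F^{(p)}$ are at most $C_p\epsilon$. Moreover,
$$\LL_3(F^{(p)})^2\le\LL_2(F^{(p)})\LL_4(F^{(p)})=p\,\sigma_p^2\,\LL_4(F^{(p)})\le C_p\sigma_p^2\epsilon.$$
The Wasserstein estimate now follows from (\ref{two}).
\end{proof}

\subsection{A necessary and sufficient condition}
\begin{thm}\label{crit}
Let $(F_n)$ be a regular sequence with $\LL_3(F_n)\to0$. The following are equivalent:

(i) $\max_\pi\mathsf D_\pi(F_n)\to0$,

(ii) $\Av\mathsf D_\pi(F_n)\to0$,

(iii) $d_W\big(F_n^{(p)},\|F_n^{(p)}\|_2N\big)\to0$ for every $p\ge1$.

\noindent Each of them implies $\mathsf C(F_n)\to0$.
\end{thm}
\begin{proof}
By (\ref{reg}), $\LL_6(F_n)$ is bounded. Since $\LL_4\le\LL_3^{2/3}\LL_6^{1/3}$, we have $\LL_4(F_n)\to0$.

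Clearly $(i)$ implies $(ii)$. Assume $(ii)$. The variances of $Z_\pi$ are bounded by Lemma \ref{L3}, so $\epsilon_n=\Av\Var Z_\pi+\LL_4(F_n)\to0$. By Theorem \ref{lower}, the distance in $(iii)$ is at most $\min(2\sigma_p,C_p\sqrt{\epsilon_n}/\sigma_p)\le C_p\epsilon_n^{1/4}$.

Assume $(iii)$. By Lemma \ref{L3} and Bourgain's theorem, $F_n^{(p)}$ is bounded in $L^6$, and hence $\kappa(F_n^{(p)})\to0$. Theorem \ref{degen} and (\ref{bou}) then give $\K_p\to0$ for every $p$. Fix $q$, and put $G_n=\sum_{p\le q}F_n^{(p)}$ and $H_n=F_n-G_n$. Let $\Lambda$ be the supremum in (\ref{reg}). Since $\sum_{i,k}E(\D_k\D_iF_n)^2=\sum_pp^2\sigma_p^2$, we have
$$\LL_2(G_n)\le\LL_2(F_n)\le\Lambda,\qquad EH_n^2\le\LL_2(H_n)\le\Lambda/q.$$
Let $Y_\pi$ stand for $Z_\pi$ or $Z_\pi^*$. By its definition, $Y_\pi$ comes from a bilinear map satisfying $E|Y_\pi(G,H)|\le\sqrt{\LL_2(G)\LL_2(H)}$. Therefore
$$E|1-Y_\pi(F_n)|\le\frac{2\Lambda}{\sqrt q}+\frac\Lambda q+\sqrt{\Var Y_\pi(G_n)}.$$
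The last term tends to zero uniformly in $\pi$, by Proposition \ref{upper} and (\ref{bou}). Let $n\to\infty$ and then $q\to\infty$. Lemma \ref{L3} shows that $\max_\pi\Var Y_\pi(F_n)\to0$. For $Z_\pi$ this is $(i)$. For $Z_\pi^*$ it gives $\mathsf C(F_n)\to0$ by averaging.
\end{proof}

If $F$ is a symmetric function of i.i.d.\ variables, the law of $Z_\pi$ does not depend on $\pi$. Together with Theorem \ref{sepA} below, this gives the following.

\begin{cor}
For a regular sequence of symmetric functions of i.i.d.\ variables, the Clark-Ocone bound tends to zero if and only if $\LL_3(F_n)\to0$ and condition $(iii)$ holds. In that case Chatterjee's bound tends to zero as well. The converse of the last statement is false.
\end{cor}

\section{Examples separating the two bounds}
In this section $C$, $c$ and the constants in $O(\cdot)$ are absolute. For Rademacher variables, write $F_U=\hat F_U\prod_{i\in U}X_i$. All the terms $\Pi(A,B,J,R)$ with $J\ne\emptyset$ now vanish, so $Z_\pi^*=Z_\pi$. By Proposition \ref{prod}, if $\pi(k)<\pi(l)$, the coefficient of $X_kX_l$ in $Z_\pi$ is
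\begin{equation}\label{pair}
z_{kl}=\sum_{\substack{R\ne\emptyset\\k,l\notin R}}\Big[\hat F_{klR}\hat F_R\big(1+\ind_{\{\pi_R>\pi(l)\}}\big)+\hat F_{kR}\hat F_{lR}\big(\ind_{\{\pi_R>\pi(k)\}}+\ind_{\{\pi_R>\pi(l)\}}\big)\Big].
\end{equation}

\subsection{Failure of the Clark-Ocone bound in every ordering}
\begin{lem}\label{block}
Let $F$ be a Rademacher functional which is symmetric in the variables indexed by a set $I$ of size $m\ge4$. Let $\beta$ be the common value of $\hat F_{\{k,l\}}$ for distinct $k,l\in I$. Then $\Var Z_\pi\ge\frac12\lfloor m/4\rfloor^4\beta^4$ for every $\pi$.
\end{lem}
\begin{proof}
Put $\mu=\lfloor m/4\rfloor$. List $I$ in the order $\pi$, and let $I_1,\dots,I_4$ be the first four consecutive groups of size $\mu$. Take $k\in I_1$, $k'\in I_3$ and $l\in I_4$. In the formula (\ref{pair}) for $z_{k'l}$, apply the transposition of $k$ and $k'$ to the sets. It preserves the coefficients of $F$ and the conditions $\pi_R>\pi(k')$ and $\pi_R>\pi(l)$. Since also $\hat F_{kR}=\hat F_{lR}$ when $k,l\notin R$, we get
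$$z_{kl}-z_{k'l}=\sum_{k,l\notin R}\hat F_{kR}^2\,\ind_{\{\pi(k)<\pi_R\le\pi(k')\}}\ge\mu\beta^2,$$
by keeping the singletons $R\subseteq I_2$. Thus $z_{kl}^2+z_{k'l}^2\ge\mu^2\beta^4/2$. Match $I_1$ with $I_3$ and sum over the $\mu^2$ pairs $(k,l)$.
\end{proof}

The example is built from the normal score of a chi variable. For a monotone function of the radius of a Gaussian vector, the Malliavin-Stein kernel is again a function of the radius. It must therefore equal one if the function has the standard normal law. Radial examples of this kind, with other target laws, appear in Kusuoka \& Tudor \cite{KT}. We verify directly what we need.

Fix $d=13$. Let $\chi$ be the length of a standard Gaussian vector in $\mathbb R^d$, and let $f$ be its density. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. For $r>0$, define
$$g(r)=\Phi^{-1}(P(\chi\le r)),\qquad v(r)=\frac{\varphi(g(r))}{f(r)},\qquad u(r)=\int_0^rv,\qquad w(r)=r+\frac1r.$$
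We also regard $g$, $u$ and $w$ as radial functions of $y\in\mathbb R^d$, with $u(0)=0$. Put $\mathcal A=y\cdot\nabla-\tr\nabla^2$.

\begin{lem}\label{radial}
The function $u$ is Lipschitz and strictly increasing in the radius. On $\mathbb R^d\setminus\{0\}$,
$$\nabla g\cdot\nabla u=1,\qquad(1+\mathcal A)\nabla u=\nabla g,$$
$$|\nabla g|\le Cw,\qquad|\nabla^2g|\le Cw^3,\qquad|\nabla^ju|\le Cw^{j-1}\quad(1\le j\le4).$$
\end{lem}
\begin{proof}
With $b(r)=r-(d-1)/r=-f'(r)/f(r)$, differentiation gives
\begin{equation}\label{ode}
g'=1/v,\qquad v'=-g+bv.
\end{equation}
These equations say that $\nabla g\cdot\nabla u=1$ and $\mathcal Au=g$. Taking the gradient of the latter proves the second identity.

Let $\tau(r)=\min(P(\chi\le r),P(\chi>r))=\Phi(-|g(r)|)$. Considering $r\to0$ and $r\to\infty$, we see that $\tau$ is comparable to $f/w$. In particular $g^2\le2\log(1/\tau)\le Cw^2$. By the usual estimates of Mills' ratio, $\varphi(g)$ is comparable to $(1+|g|)\tau$. So $v$ is comparable to $(1+|g|)/w$, and $c/w\le v\le C$. From (\ref{ode}) and its derivatives we obtain in turn
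$$|g'|+|v'|\le Cw,\qquad|v''|\le Cw^2,\qquad|g''|\le Cw^3,\qquad|v'''|\le Cw^3.$$
The bounds on $\mathbb R^d$ follow, since $\nabla u=v\,y/|y|$ and $\nabla g=g'y/|y|$.
\end{proof}

\begin{thm}\label{sepA}
There is a regular sequence $F_n=F_n(X_1,\dots,X_n)$ such that, for all large $n$,
$$\mathsf C(F_n)\le Cn^{-1/2}\qquad\text{and}\qquad\min_\pi E|1-Z_\pi|\ge c>0.$$
The variables $X_i$ can be taken to be Rademacher. Alternatively, $F_n$ can be taken to be a symmetric function of i.i.d.\ variables which are uniform on a fixed finite set.
\end{thm}
\begin{proof}
\noindent{\it Part 1. Construction.} Let $\varepsilon_{j,a}$, $j\le m$, $a\le d$, be independent Rademacher variables. Put $h=m^{-1/2}$ and $W=h\sum_{j,a}\varepsilon_{j,a}e_a\in\mathbb R^d$. We write $W=\sum_{i=1}^nX_i$ in two ways:

(I) $n=dm$, and the $X_i$ are the vectors $h\varepsilon_{j,a}e_a$, which we identify with their signs;

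(II) $n=m$, and the $X_i$ are the i.i.d.\ vectors $h\sum_a\varepsilon_{i,a}e_a$.

\noindent In case (I), other values of $n$ are reached by adding unused variables. In both cases $|X_i|\le\sqrt d\,h$, $nh^2\le d$ and $\sum_iEX_iX_i^\top=\mathrm{Id}$. We define the centered functional
$$F=\sum_i\D_i\,u(W),$$
which is symmetric in case (II), and we take $F_n=F/\|F\|_2$.

Put $\omega=|W|+1/\max(|W|,h)$ and $\Xi=h^{-1}|\sum_iX_iX_i^\top-\mathrm{Id}|$. Then $1\le\omega\le C/h$ and $\Xi\le C/h$. The variable $\Xi$ vanishes in case (I). In case (II) it is the norm of a matrix whose nonzero entries are normalized Rademacher sums. So $E\Xi^4\le C$. The coordinates of $W$ are independent normalized Rademacher sums, and hence $P(|W|\le r)\le Cr^{13}$ for $r\ge h$. It follows that $E\omega^{12}\le C$. The variable $\eta=h(\omega^3+\Xi\omega^2)$ therefore satisfies
$$\|\eta\|_2\le Ch,\qquad\eta\le C\omega^2.$$

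\noindent{\it Part 2. Differences of $F$.} Let $\xi_k=X_k-X_k'$ and $\mathcal E=\{|W|\ge8\sqrt d\,h\}$. We claim that
\begin{equation}\label{diff}
\Delta_kF=\xi_k\cdot\nabla g(W)\ind_{\mathcal E}+O(h\eta).
\end{equation}
Outside $\mathcal E$ we have $\omega\ge c/h$. As $u$ is Lipschitz, $|\Delta_kF|\le Cnh\le Ch\eta$ there.

On $\mathcal E$, we have $w\le C\omega$ within distance $4\sqrt d\,h$ of $W$. Let $\psi(y)=u(y)-u(y-\xi_k)$. By Lemma \ref{radial}, $|\nabla^j\psi|\le Ch\omega^j$ for $0\le j\le3$ within distance $2\sqrt d\,h$ of $W$. With $E_i'$ denoting integration in $X_i'$, the definition of $F$ gives
$$\Delta_kF=\psi(W)+\sum_{i\ne k}E_i'[\psi(W)-\psi(W-\xi_i)].$$
We expand to second order, using $E_i'\xi_i=X_i$ and $E'_i\xi_i\xi_i^\top=X_iX_i^\top+EX_iX_i^\top$. The remainders add up to $O(h^2\omega^3)$. Restoring the index $k$ to the first and second order sums costs $O(h^2\omega)$. Replacing $\sum_iX_iX_i^\top$ by $\mathrm{Id}$ costs $O(h^2\Xi\omega^2)$. Thus
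$$\Delta_kF=(1+\mathcal A)\psi(W)+O(h\eta).$$
For $j=0,1,2$, the $j$th derivative of $\psi-\xi_k\cdot\nabla u$ at $W$ is $O(h^2\omega^{j+1})$. Since $|W|\le\omega$ and $(1+\mathcal A)\nabla u=\nabla g$, the claim (\ref{diff}) follows.

\noindent{\it Part 3. Chatterjee's bound and regularity.} By (\ref{diff}), $|\Delta_kF|\le Ch\omega^2$. Hence
$$\LL_3(F)\le Ch,\qquad\LL_4(F)\le Ch^2,\qquad\big\|\sum_k(\mathfrak d_kF)^2\big\|_3\le C.$$
Proposition \ref{prod}, $(i)$ gives $\Gamma=\frac12\sum_kE'[\Delta_kF\,\Delta_ku(W)]$. We have $|\Delta_ku(W)|\le Ch$ everywhere, and $\Delta_ku(W)=\xi_k\cdot\nabla u(W)+O(h^2\omega)$ on $\mathcal E$. Moreover, $\frac12\sum_kE'\xi_k\xi_k^\top=\mathrm{Id}+O(h\Xi)$. So, on $\mathcal E$,
$$\Gamma=\nabla g(W)\cdot\nabla u(W)+O(\eta)=1+O(\eta).$$
Outside $\mathcal E$, $|\Gamma-1|\le C\omega^2\le C\eta$. Thus $\|\Gamma-1\|_2\le Ch$ and $EF^2=E\Gamma=1+O(h)$. This proves $\mathsf C(F_n)\le Cn^{-1/2}$.

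Next, $|\Delta_i(\nabla g(W)\ind_{\mathcal E})|\le Ch\omega^3$. If $|W|\ge10\sqrt d\,h$, this follows from the bound on $\nabla^2g$. Otherwise $\omega\ge c/h$, and both terms of the difference are $O(1/h)$. Integrating (\ref{diff}) in $X_k'$ and applying the $L^2$ contraction $\D_i$, we get $\|\D_i\D_kF\|_2\le Ch^2$ for $i\ne k$. The terms with $i=k$ in (\ref{reg}) add up to $\LL_2(F)\le C$. So the sequence is regular.

\noindent{\it Part 4. The Clark-Ocone bound.} The variable $Q=|W|^2-d=\sum_{i\ne k}X_i\cdot X_k$ belongs to $\HH_2$, so $\sum_i\D_iQ=2Q$. By the central limit theorem and uniform integrability,
$$E[FQ]=2E[u(W)Q]\longrightarrow\gamma:=2\Cov(u(\chi),\chi^2).$$
We have $\gamma>0$, because $u$ is strictly increasing.

In case (I), $F$ is invariant under permutations within each of the $d$ blocks $(\varepsilon_{j,a})_{j\le m}$ and under permutations of the blocks. If $\beta$ is the coefficient of a pair from one block, then $E[FQ]=d(m-1)\beta$. Thus $m\beta\to\gamma/d$, and Lemma \ref{block} gives $\min_\pi\Var Z_\pi\ge c$ for large $m$.

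In case (II), the coordinates $W_a$ are unit vectors of $\HH_1$, and $\sum_a\langle W_a,M_{1,1}W_a\rangle=E[FQ]$. Hence $\K_2\ge(E[FQ]/d)^4$. Since $\LL_4(F)\to0$, Theorem \ref{lower} gives $\Av\Var Z_\pi\ge c$ for large $m$. By symmetry, $\Var Z_\pi$ is the same for all $\pi$.

In both cases, Lemma \ref{L3} turns the lower bound on the variance into a lower bound on $E|1-Z_\pi|$ for $F_n$.
\end{proof}

\subsection{Failure of Chatterjee's bound}
By Theorem \ref{crit}, a regular example in the other direction has to use an ordering suited to the functional.

\begin{thm}\label{sepB}
There is a regular sequence $F_n$ of functions of $n$ Rademacher variables such that, for the natural ordering $\pi$ and all large $n$,
$$Z_\pi=1,\qquad\mathsf D_\pi(F_n)\le Cn^{-1/2},\qquad E|1-\Gamma|\ge c>0.$$
\end{thm}
\begin{proof}
Put $m=\lfloor n/3\rfloor$ and $h=m^{-1/2}$. Let $W_1,W_2,W_3$ be the normalized sums of the first three consecutive blocks of $m$ variables, and let
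$$F_n=W_2\cos W_1+W_3\sin W_1.$$
This functional has mean zero and variance one. We have $|\Delta_iF_n|\le Ch(1+|W_2|+|W_3|)$, and $\|\D_k\D_iF_n\|_2\le Ch^2$ for $i\ne k$. So the sequence is regular and $\LL_3(F_n)\le Ch$. In the natural ordering, $\delta_i^\pi F_n=0$ on the first block and $\delta_i^\pi F_n=\D_iF_n$ on the other two. Hence $Z_\pi=\cos^2W_1+\sin^2W_1=1$.

Let $\alpha_R$ be the Walsh coefficients of $\cos W_1$, and let $k\ne l$ lie in the second block. For $R$ containing neither $k$ nor $l$, we have $\hat F_{klR}=0$ and $\hat F_{kR}=\hat F_{lR}=h\alpha_R$. Averaging (\ref{pair}) over all orderings shows that the coefficient of $X_kX_l$ in $\Gamma$ is
$$2h^2\sum_{R\ne\emptyset}\frac{|R|}{|R|+1}\,\alpha_R^2\ge h^2\Var(\cos W_1).$$
Thus $\Var\Gamma\ge\binom m2h^4\Var(\cos W_1)^2$, which tends to $\frac12\Var(\cos N)^2>0$. Lemma \ref{L3} completes the proof.
\end{proof}

\end{document}
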